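# On the Complexity of the Inverse Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Inverse Eigenvalue Complementarity Problem asks for a real matrix of order $n$ having $p$ given numbers among its complementary eigenvalues. We prove that deciding its solvability is complete for the existential theory of the reals, and hence NP-hard. For integer data written in binary, the reduction is randomized with one-sided error. For integer data given by straight-line programs, it is deterministic. No constraint is imposed on the matrix, and the result holds for $p\le n^2+n^{1+\epsilon}$ with any fixed $\epsilon>0$. It follows from a universality theorem for the solution sets. That theorem also yields solvable instances that require algebraic numbers of exponential degree, and its proof yields unsolvable instances with doubly exponentially small residuals.

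**Keywords** Eigenvalue Problems · Complementarity Problems · Inverse Problems · Existential Theory of the Reals

**Mathematics Subject Classification (2020)** 65F18 · 90C33 · 90C60 · 68Q17

## 1 Introduction

The Eigenvalue Complementarity Problem (ECP) replaces the eigenvalue equation of a real matrix by complementarity conditions on the non-negative orthant [1]. Each complementary, or Pareto, eigenvalue is an ordinary eigenvalue of a principal submatrix. A matrix can have far more of them than its order. For instance, the maximum for order four has recently been shown to be 23 [2].

The Inverse Eigenvalue Complementarity Problem (IECP) was introduced by Gajardo and Seeger [3]. It asks for a matrix of order $n$ having $p$ prescribed complementary eigenvalues, and it is always solvable when $p\le n(n+1)/2$. For larger $p$, Newton type methods were studied in [4]. Brás, Júdice and Sherali [5] treated the IECP as a global optimization problem and gave a convergent enumerative algorithm. They found that a stationary point of a simple nonlinear program often solves the problem. They also met small instances that resisted enumeration, and one where a matrix with a small residual had the wrong complementary eigenvalues. These findings leave open whether the IECP is intrinsically difficult.

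In this paper, we show that it is as difficult as solving arbitrary polynomial systems over the reals. Its decision version is complete for the class $\exists\mathbb R$, which contains NP [6]. The reduction is randomized when the eigenvalues are written in binary, and deterministic when they are given by straight-line programs. To our knowledge, not even NP-hardness was known. The closest result we know is the NP-hardness of the real non-negative inverse eigenvalue problem [7], where the whole ordinary spectrum is prescribed and the matrix is constrained.

The main obstacle is that an instance is only an order and a list of numbers. It does not say which principal submatrix must produce which number, and all the entries are free. We therefore make the list enforce its own interpretation. The list contains so many independent parameters that every solution is almost generic. We prove that, in such a matrix, a linear relation among eigenvalues that is repeated often enough must come from the traces of principal submatrices. This allows the list to prescribe first the diagonal and then the ranks of chosen principal submatrices.

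Several ideas are borrowed. Encoding arithmetic by rank conditions follows the tradition of Mnëv [8]; see also [9]. The principle that generic unlabeled data can determine their own labels appears in distance geometry [10,11]. Replacing generic points by random or rapidly growing numbers is a standard device; see [12,13]. The new ingredients are the analysis of eigenvalue relations in almost generic matrices and their realization by complementary eigenvalues.

Section 2 states the main results. Section 3 turns polynomial systems into rank conditions, and Section 4 studies linear relations among eigenvalues. The instances are constructed in Section 5 and analyzed in Section 6. Section 7 contains some conclusions.

## 2 The Problem and the Main Results

A real number $\lambda$ is a *complementary eigenvalue* of $A\in\mathbb R^{n\times n}$ if there is a vector $x$ such that

$$\text{ECP:}\qquad \{w=Ax-\lambda x,\ x\ge0,\ w\ge0,\ \langle x,w\rangle=0,\ \langle e,x\rangle=1\},$$

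where $e$ is the vector of ones. For a list $\Lambda=(\lambda_1,\dots,\lambda_p)$, let $\operatorname{Sol}(n,\Lambda)$ be the set of real matrices of order $n$ having every $\lambda_i$ as a complementary eigenvalue. The IECP is *solvable* if this set is nonempty.

We write $A_S$ for the principal submatrix on $S$, $e^q$ for the $q$th unit vector, and $\mathbb Q(A)$ for the field generated by the entries of $A$. Scalar matrices are written as scalars. A *straight-line program* computes an integer from $1$ by additions, subtractions and multiplications.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. Let $\mathcal F$ be a system of integer polynomials of degree at most two in $y_1,\dots,y_m$, with bit size $L$. Let $V(\mathcal F)$ be its set of real zeros in the closed unit ball. Deciding whether $V(\mathcal F)\ne\emptyset$ is $\exists\mathbb R$-complete [14, Lemma 3.9].

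**Theorem 2.1** *Fix $\epsilon>0$. There is a randomized polynomial-time algorithm that transforms $\mathcal F$ into an order $n$ and a list $\Lambda$ of $p\le n^2+n^{1+\epsilon}$ positive integers, written in binary, with the following properties.*

*(i) If $V(\mathcal F)\neq\emptyset$, then $\operatorname{Sol}(n,\Lambda)\ne\emptyset$, whatever the random choices.*

*(ii) With probability at least $1-2^{-L}$, there is a surjective semialgebraic map $\pi:\operatorname{Sol}(n,\Lambda)\to V(\mathcal F)$ such that the coordinates of $\pi(A)$ belong to $\mathbb Q(A)$ for every $A$.*

*There is also a deterministic polynomial-time algorithm that outputs the integers as straight-line programs, and for which such a map always exists.*

**Theorem 2.2** *Solvability of the IECP with binary integer data belongs to $\exists\mathbb R$ and is $\exists\mathbb R$-hard under randomized polynomial-time many-one reductions with one-sided error. For integer data given by straight-line programs, it is $\exists\mathbb R$-complete under deterministic reductions. Both statements hold with the restriction $p\le n^2+n^{1+\epsilon}$.*

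Both theorems are proved in Section 6. Throughout, "poly" stands for a polynomial in $L$.

## 3 A Rank Formulation

We first make the system homogeneous. Add a variable $y_{m+1}$ and the equation $\sum_{i\le m+1}y_i^2=1$. Replace each polynomial $f$ by the quadratic form $x_0^2f(x_1/x_0,\dots,x_{m+1}/x_0)$, and move its negative terms to the other side of the equation. Evaluate both sides with new variables, using repeated doubling for the coefficients. A variable $o$ with $o+o=o$ represents zero, and equalities are expressed by adding $o$.

This gives a system $\mathcal E$ of polynomial size in variables $x_0,\dots,x_N$, with equations of the forms $x_i+x_j=x_l$ and $x_ix_j=x_l$. It has three properties:

- The zero vector is a solution.
- Every real solution with $x_0\neq0$ satisfies $(x_1,\dots,x_m)/x_0\in V(\mathcal F)$.
- For $y\in V(\mathcal F)$ and $|x_0|\le1$, there is a solution with $(x_1,\dots,x_m)=x_0y$ and $\|x\|\le2^{\rm poly}|x_0|$.

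With the two kinds of equations we associate the blocks

$$\begin{pmatrix}1&0&x_i\\0&1&x_j\\1&1&x_l\end{pmatrix},\qquad\begin{pmatrix}1&x_i\\x_j&x_l\end{pmatrix}.\tag{1}$$

An equation holds exactly when its block has rank two or one, respectively. Give each block its own row and column indices. Let $R$ consist of the block rows and new indices $\alpha,\beta_0,\dots,\beta_N$. Let $C'$ be the set of block columns, and let $C=C'\cup\{\gamma,\gamma^*\}$. The sets $R$ and $C$ are disjoint, and we put $K=R\cup C$.

For a solution $x$ of $\mathcal E$ and $\eta\ne0$, define a matrix $Y(x,\eta)$ on $K$ as follows. In the part $R\times C$, row $\alpha$ and column $\gamma$ consist of ones, row $\beta_i$ equals $x_i$ outside column $\gamma$, and the blocks (1) occupy their positions. The entry $(\gamma^*,\beta_0)$ equals $\eta$. All other entries are zero.

Fix $c_1\in C'$. The ranks in Table 1 do not depend on $x$ or $\eta$.

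| | Set $S$ | $\operatorname{rank}Y_S$ |
|---|---|---|
| (a) | $R$; $C$ | 0 |
| (b) | $\{\alpha\}\cup C$; $\{\alpha,c\}$ for $c\in C$; $R\cup\{c\}$ for $c\in C\setminus\{\gamma^*\}$; $\{b,\gamma\}$ for $b\in R$ | 1 |
| (c) | $\{\alpha,\beta_i\}\cup C'$ | 1 |
| (d) | $\{b,c\}$, $\{\alpha,b,\gamma,c\}$ or $\{\beta_i,b,\gamma,c\}$, when the block position $(b,c)$ contains $0$, $1$ or $x_i$ in (1) | 0, 1 or 1 |
| (e) | the rows and columns of an addition or a multiplication block | 2 or 1 |
| (f) | $\{\alpha,\beta_0,\gamma^*\}$; $\{\alpha,\beta_0,\gamma^*,c_1\}$ | 2 |

**Table 1** Ranks of principal submatrices of $Y(x,\eta)$.

Put $r=\max\{1500,|K|\}$. Take two new ordered sets $Z,Z'$ of $r+53$ indices each, and let $Z_j,Z'_j$ consist of their first $r+3+j$ elements. Define

$$J=K\cup Z\cup Z',\qquad k=(|J|+1)^2\le16r^2.\tag{2}$$

Each set $S$ of Table 1 gives a *chain* $T_j=S\cup Z_j$, $1\le j\le50$, with prescribed rank $\rho=1+\operatorname{rank}Y_S$. We add one last chain, $T_j=\{\beta_0,\gamma^*\}\cup Z'_j$, with $\rho=1$. The members of the chains are called *tests*. A matrix $X$ *passes* the test $T$ if $\operatorname{rank}X_T=\rho$. Every test satisfies $\rho\le3$ and $|T|>r+\rho$.

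Let $t^0\in\mathbb R^J$ have $t^0_{\beta_0}=0$ and all other components equal to one.

**Theorem 3.1**

*(i) Let $X$ be a real matrix on $J$ with no zero diagonal entry that passes the test $T_{25}$ of every chain. Then $X$ determines a point $\pi(X)\in V(\mathcal F)$ with coordinates in $\mathbb Q(X)$. The map $\pi$ is semialgebraic.*

*(ii) One can compute in polynomial time a rational matrix $X^0$ with diagonal $t^0$ that passes all tests and has the following property. If $y\in V(\mathcal F)$ and $\|t-t^0\|_\infty\le1/2$, then some real $X$ with diagonal $t$ passes all tests and satisfies $\|X-X^0\|\le2^{\rm poly}\|t-t^0\|$. Moreover, $\pi(X)=y$ if $t_{\beta_0}\ne0$.*

*Proof:* (i) Let $z$ be the first element of $Z$. Put $u_i=X_{iz}$, $v_j=X_{zj}/X_{zz}$ and $Y_{ij}=X_{ij}-u_iv_j$. By (a), the principal submatrices of $Y$ on $R\cup Z_{25}$ and on $C\cup Z_{25}$ vanish. Hence $\operatorname{rank}X_{S\cup Z_{25}}=1+\operatorname{rank}Y_S$ for $S\subseteq K$, so $Y$ has the ranks of Table 1. Each of them is the sum of the ranks of an $R\times C$ part and a $C\times R$ part.

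By the first set in (b), exactly one of $Y_{\alpha,C}$ and $Y_{C,\alpha}$ is nonzero. Transposing $X$ if necessary, assume that $Y_{C,\alpha}=0$. The other sets in (b) give, in turn,

$$Y_{\alpha c}\neq0\ \ (c\in C),\qquad Y_{c,R}=0\ \ (c\in C\setminus\{\gamma^*\}),\qquad Y_{b\gamma}\ne0\ \ (b\in R).$$

Scale the rows and columns of $Y_{R,C}$ so that row $\alpha$ and column $\gamma$ consist of ones. By (c), the scaled row $\beta_i$ has a constant value $x_i$ on $C'$. By (d), the scaled blocks are those in (1). By (e), $x$ solves $\mathcal E$.

It remains to show that $x_0\ne0$. The first set in (f) gives $Y_{\gamma^*\beta_0}\ne0$. Since $u_iv_i=X_{ii}\neq0$ for $i\in K$, the last chain gives

$$(u_{\beta_0}v_{\gamma^*}+Y_{\beta_0\gamma^*})(u_{\gamma^*}v_{\beta_0}+Y_{\gamma^*\beta_0})=u_{\beta_0}v_{\beta_0}u_{\gamma^*}v_{\gamma^*}\ne0.$$

Thus $Y_{\beta_0\gamma^*}\neq0$. By the second set in (f), the scaled value of this entry is $x_0$. We may therefore define $\pi(X)=(x_1,\dots,x_m)/x_0$.

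(ii) Take the solution $x$ associated with $y$ and $x_0=-t_{\beta_0}/2$. Extend $Y=Y(x,t_{\gamma^*})$ by zeros. Let $\omega_{\gamma^*}=1/2$ and $\omega_i=1$ otherwise, and set

$$X_{ij}=t_i+Y_{ij}\quad(i,j\in K\cup Z),\qquad X_{ij}=t_i\omega_j/\omega_i\quad(i,j\in\{\beta_0,\gamma^*\}\cup Z').\tag{3}$$

The remaining entries are zero. The two formulas agree on their overlap. The Schur complement used in (i) recovers $Y$ on $K\cup Z$, and the second formula defines a matrix of rank one. Hence all tests are passed, and $\pi(X)=y$ when $x_0\ne0$. The matrix $X^0$ is obtained from $t=t^0$ and $x=0$. The estimate follows from $\|x\|\le2^{\rm poly}|x_0|$. □

**Remark 3.1** The matrix $X^0$ exists whether or not $V(\mathcal F)$ is empty. The question is whether its one zero diagonal entry can be moved. This allows us to construct an instance near $X^0$ without knowing a zero of $\mathcal F$.

## 4 Linear Relations among Principal Eigenvalues

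In this section, $A$ is a complex matrix of order $n$. Its *deficiency* over a field $F\subseteq\mathbb C$ is $n^2-\operatorname{trdeg}_FF(A)$.

A *principal eigenvalue* of $A$ is an eigenvalue of a principal submatrix. For each such $\lambda$, fix any nonzero $x^\lambda\in\mathbb C^n$ such that

$$(Ax^\lambda)_l=\lambda x^\lambda_l\qquad\text{for all } l\in S_\lambda:=\operatorname{supp}x^\lambda.\tag{4}$$

We call $S_\lambda$ the *support* of $\lambda$.

### 4.1 Isolating a Generic Relation

**Lemma 4.1** *Let $A$ have deficiency at most $\kappa$ over $F$, and let $\lambda_1,\dots,\lambda_m$ be distinct principal eigenvalues. If their vectors form a minimal linearly dependent set, then the union $W$ of their supports has at most $\kappa+m$ elements.*

*Proof:* Scale the vectors $x^1,\dots,x^m$ so that their sum is zero. For $l\in W$, let $m_l$ be the number of indices $i$ with $x^i_l\ne0$.

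If $m_l<m$, the numbers $x^1_l,\dots,x^m_l$ have transcendence degree at most $m_l-1$, since their sum is zero. By minimality, (4) imposes $m_l$ independent affine equations on row $l$ of $A$.

If $m_l=m$, then (4) also gives $\sum_i\lambda_ix^i_l=0$. These numbers then have transcendence degree at most $m-2$ over $F(\lambda_1,\dots,\lambda_m)$, while (4) imposes $m-1$ independent equations on row $l$.

Adjoin to $F$ first the eigenvalues, then the vectors, and finally $A$. We obtain $\operatorname{trdeg}_FF(A)\le m+n^2-|W|$. □

A *relation with value* $\tau$ is a set $\Gamma$ of at least two principal eigenvalues, with signs $\varepsilon_\lambda=\pm1$ such that $\sum_{\lambda\in\Gamma}\varepsilon_\lambda\lambda=\tau$. It is *free* over a field $F\ni\tau$ if $\operatorname{trdeg}_FF(\Gamma)=|\Gamma|-1$. In that case, every proper subset of $\Gamma$ is algebraically independent over $F$.

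Disjoint relations $\Gamma_j$ with the same value $\tau$ are *independent* if their union has transcendence degree $\sum_j(|\Gamma_j|-1)$ over $\mathbb Q(\tau)$. For integers $k$ and $\sigma$, put

$$\kappa=k+1,\qquad\ell=\kappa+(\kappa+1)\sigma,\qquad b=\kappa\sigma\ell,\qquad M(k,\sigma)=\kappa+2b^2+1.$$

**Theorem 4.1** *Let $A$ have deficiency at most $k$ over $\mathbb Q$. Suppose that it has $M(k,\sigma)$ independent relations with value $\tau$, each with at most $\sigma$ elements. Then there are index sets $U\subseteq W$ and one of these relations, $\Gamma$, with the following properties, where $F$ is the algebraic closure of $\mathbb Q(\tau,A_U)$.*

*(i) The supports of the elements of $\Gamma$ lie in $W$.*

*(ii) The entries of $A_W$ outside $U\times U$ are algebraically independent over $F$.*

*(iii) $\Gamma$ is free over $F$.*

*Proof:* The deficiency over $F_0=\mathbb Q(\tau)$ is at most $\kappa$. As $\partial$ ranges over the derivations of $\mathbb C$ that vanish on $F_0$, the matrices $\partial A$ form a complex vector space of dimension $\operatorname{trdeg}_{F_0}F_0(A)$. Its annihilator $\mathcal N$ for the entrywise bilinear pairing has dimension at most $\kappa$.

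Let $y^\lambda$ be a left eigenvector of $A_{S_\lambda}$ for $\lambda$, extended by zeros. Differentiating (4) gives

$$(y^\lambda)^T(\partial A)x^\lambda=g_\lambda\,\partial\lambda,\qquad g_\lambda:=(y^\lambda)^Tx^\lambda.$$

Call $\Gamma_j$ *singular* if some $\lambda\in\Gamma_j$ has $g_\lambda=0$. In that case, mark one such $\lambda$ and put $N_j=y^\lambda(x^\lambda)^T$. Otherwise, mark every element of $\Gamma_j$ and put $N_j=\sum_{\lambda\in\Gamma_j}\varepsilon_\lambda g_\lambda^{-1}y^\lambda(x^\lambda)^T$. In both cases $N_j\in\mathcal N$.

Choose at most $\kappa$ *basic* relations whose matrices span all the $N_j$. Let $\lambda$ be a marked element of a nonbasic relation $\Gamma_j$. Express $N_j$ through the basic matrices, and take a row $l$ with $y^\lambda_l\ne0$. This gives a linear dependence involving $x^\lambda$ among the marked vectors of $\Gamma_j$ and of the basic relations. So $x^\lambda$ lies in a minimal dependent set of at most $(\kappa+1)\sigma$ of these vectors. By Lemma 4.1, every support in that set has at most $\ell$ elements.

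Call a relation *small* if all its supports have at most $\ell$ elements. We have shown that every nonbasic, nonsingular relation is small.

If $\Gamma_j$ is nonbasic and singular, all the other vectors of the minimal dependent set come from basic relations. Hence $S_\lambda$ lies in the union $U_0$ of those supports of basic relations that have at most $\ell$ elements. Here $|U_0|\le b$. The marked elements of these singular relations are algebraically independent over $F_0$ and algebraic over $F_0(A_{U_0})$, so there are at most $b^2$ of them. At least $b^2+1$ relations are therefore small.

The deficiency of $A_S$ over $F_0$ is nondecreasing in $S$ and at most $\kappa$. Start with $U=\emptyset$. While adding all the supports of some small relation to $U$ increases this deficiency, add them. The process stops after at most $\kappa$ steps, with $|U|\le b$. Every small relation then satisfies (i) and (ii), with $W$ the union of $U$ and its supports.

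Finally, $\operatorname{trdeg}_{F_0}F\le b^2$. By independence, at most $b^2$ relations fail to be free over $F$. Some small relation thus satisfies (iii). □

### 4.2 The Form of a Generic Relation

Let $U,W,F,\Gamma$ be as in Theorem 4.1. We call the entries in (ii) *generic*, and write $\chi_S(z)=\det(z-A_S)$.

**Lemma 4.2** *Let $S\subseteq W$, $T=S\cap U$ and $Q=S\setminus U\neq\emptyset$. Let $f_1,f_2,\dots$ be the invariant factors of $A_T$, ordered so that $f_{i+1}$ divides $f_i$ and continued by ones. Then*

$$\chi_S=\psi_S\varphi_S,\qquad\psi_S=\prod_{i>|Q|}f_i\in F[z],\qquad\deg\varphi_S=|Q|+\sum_{i\le|Q|}\deg f_i,\tag{5}$$

*and $\varphi_S$ is irreducible as a polynomial over $F$ in $z$ and the generic entries.*

*Proof:* For $q\in Q$, the polynomial $\chi_S$ has total degree one in the entries of row $q$ of $A_S$, and all of them occur. They therefore occur in a single irreducible factor. The same holds for column $q$. Every row meets every column, so one irreducible factor $\varphi_S$ contains all the generic entries. The cofactor $\psi_S\in F[z]$ is the greatest common divisor of the coefficients of the monomials in these entries.

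Suppose that $|T|>|Q|$. Each coefficient is an $F[z]$-combination of minors of $z-A_T$ of order at least $|T|-|Q|$. Conversely, each minor of order $|T|-|Q|$ is, up to sign, the coefficient of a monomial with $|Q|$ entries from $Q\times T$ and $|Q|$ entries from $T\times Q$. So $\psi_S$ is the greatest common divisor of these minors, which is the product in (5).

If $|T|\le|Q|$, match $T$ into $Q$ by cycles of length two and use diagonal entries on the rest of $Q$. The resulting monomial has coefficient $\pm1$, so $\psi_S=1$. □

In particular,

$$(\text{sum of the roots of }\varphi_S)-\sum_{q\in S\setminus U}a_{qq}\in F.\tag{6}$$

Every $\lambda\in\Gamma$ is transcendental over $F$. Hence $S_\lambda\not\subseteq U$, and $\lambda$ is a root of $\varphi_{S_\lambda}$.

**Theorem 4.2** *Let $S$ be the support of an element of $\Gamma$. Then the elements of $\Gamma$ with support $S$ are all the roots of $\varphi_S$, and they have the same sign.*

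*Proof:* Fix $q\in S\setminus U$ and write $a=a_{qq}$. For each support $S'\ni q$, put $D=S'\setminus\{q\}$ and

$$R_{S'}(z)=z-A_{q,D}(z-A_D)^{-1}A_{D,q}.$$

Then $\chi_{S'}=\chi_D\,(R_{S'}-a)$. Since $\varphi_{S'}$ is irreducible and linear in $a$, it equals $f-ag$, where $f/g$ is $R_{S'}$ in lowest terms. Its roots are thus the solutions of $R_{S'}(z)=a$.

We first show that different supports have no common finite critical value. Let $E_0$ be generated over $F$ by the entries of $A_W$ outside row $q$. Since row $q$ and column $q$ are generic, every eigenvalue of $A_D$ is a pole of $R_{S'}$. A critical point $\zeta$ with finite value therefore satisfies

$$1+A_{q,D}(\zeta-A_D)^{-2}A_{D,q}=0.$$

The entries of row $q$ are algebraically independent over $E_0$, so this equation forces $\zeta$ to be transcendental over $E_0$. Each component of $(z-A_D)^{-1}A_{D,q}$ is a nonzero rational function over $E_0$, because it behaves like $a_{vq}/z$ at infinity. Hence $u=(\zeta-A_D)^{-1}A_{D,q}$ has no zero component.

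For $v\in W\setminus\{q\}$, let $\partial_v$ be a derivation of $\mathbb C$ over $E_0$ that sends $a_{qv}$ to one and the other entries of row $q$ of $A_W$ to zero. Since $R_{S'}'(\zeta)=0$,

$$\partial_v\big(R_{S'}(\zeta)\big)=\begin{cases}-u_v\neq0,&v\in D,\\0,&v\notin D.\end{cases}$$

So the critical value determines $S'$, as claimed.

Now let $E$ be the algebraic closure of the field generated over $F$ by all entries of $A_W$ except $a$. It contains the critical values and the elements of $\Gamma$ whose supports omit $q$, but it does not contain $a$. Each remaining $\lambda\in\Gamma$ is the value at $a$ of a holomorphic branch $\lambda(w)$ of the inverse of $R_{S_\lambda}$. Put

$$h_{S'}(w)=\sum_{\lambda\in\Gamma,\ S_\lambda=S'}\varepsilon_\lambda\lambda(w).$$

The function $\sum_{S'\ni q}h_{S'}$ is algebraic over $E(w)$ and takes a value $c\in E$ at $a$. It is identically $c$. Otherwise, an irreducible polynomial equation over $E$ for its difference with $c$ would have a nonzero constant term in $E[w]$ that vanishes at $a$.

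Continue the functions analytically in the complement of the critical values. A simple loop around one critical value fixes the branches of all supports but one. Since the total is constant, it fixes every $h_{S'}$. Such loops generate the fundamental group, so $h_S$ is single-valued.

As $w\to+\infty$, exactly one branch of $R_S^{-1}$ is asymptotic to $w$, and the others remain bounded. Any branch at $a$ can be continued into the unbounded one, because the plane minus a finite set is connected. The coefficient of that branch in $h_S$ is then $\lim h_S(w)/w$. All branches therefore have the same coefficient, and at least one has coefficient $\pm1$. □

## 5 Construction of the Instance

### 5.1 A Base Matrix

An eigenvalue $\lambda$ is *regular on* $S$ if it is a simple real eigenvalue of $A_S$ with an eigenvector $x_S>0$ such that $A_{l,S}x_S>0$ for all $l\notin S$; cf. [2]. A regular eigenvalue is complementary, and it remains regular under small perturbations of $A$.

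**Lemma 5.1** *Let $T$ be a test with rank $\rho$, and let $s=2r+\rho$. One can border $X^0_T$ in polynomial time with $r$ rational rows and columns, so that the resulting matrix has $s$ distinct positive integer eigenvalues, each simple and with a positive eigenvector.*

*Proof:* Write $X=X^0_T$. Choose the $r$ columns of a positive matrix $B$ successively among the vectors $(1,\theta,\theta^2,\dots)$, $\theta=1,\dots,2|T|$. Each new column must lie outside the span of $\operatorname{range}X$ and the earlier columns. Each of the first $\rho$ columns must also lie outside the span of $\ker X$ and the earlier columns. This is possible because a proper subspace contains fewer than $|T|$ of these vectors. The columns of $B,XB,X^2B,\dots$ then span a space of dimension $r+\rho$.

Let $z^1,\dots,z^r$ be a positive integer basis of $\mathbb R^r$, such as $z^i=e+e^i$, and consider

$$v(\lambda,i)=\big((\lambda-X)^{-1}Bz^i,\ z^i\big).$$

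These vectors are positive for $\lambda\ge2^{\rm poly}$. Their expansions in $1/\lambda$ show that they span a space of dimension $s$.

Suppose that fewer than $s$ independent vectors have been selected. Some linear functional vanishes on them but not on this space. For some $i$, its value on $v(\lambda,i)$ is a nonzero rational function with at most $|T|$ zeros. Trying $|T|+1$ unused large integers $\lambda$ thus gives another independent vector. We obtain $s$ independent positive vectors with distinct values of $\lambda$.

Use $B$ as the new columns. By independence, the new rows can be chosen so that these vectors are eigenvectors for the corresponding values. The bordered matrix has rank at most $s$, so its $s$ nonzero eigenvalues are simple. □

Let $M=M(k,3r+3)$, with $k$ as in (2). Choose a polynomially bounded $M'\ge\max\{M,(M+3)^{1/\epsilon}\}$. The $n$ indices of the instance are the following.

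- For each test $T$, there are $M'$ disjoint new sets $Q$ of $r$ indices, said to be *attached* to $T$. Let $I$ be the union of $J$ and all these sets. Let $I_1$ contain one index from each $Q$, and put $I_2=I\setminus I_1$.
- There are two further sets $P_1,P_2$ of $M$ indices each, and two further indices $h,h'$. Let $P=P_1\cup P_2\cup\{h,h'\}$.

Each $q\in P$ has a set of *partners* $N_q$. It equals $I_2$ for $q\in P_2$ and $I_1$ otherwise. Thus each index of $I$ is a partner of at least $M$ indices of $P$, and each index of $P$ has at least $M$ partners.

We call a number *moderate* if its modulus lies between $2^{-\rm poly}$ and $2^{\rm poly}$. By the usual root bounds, a nonzero algebraic number of polynomial degree and polynomial logarithmic height is moderate.

**Lemma 5.2** *One can compute in polynomial time a rational matrix $A^0$ with $A^0_J=X^0$ that has the following regular eigenvalues:*

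*(E1) $2r+\rho$ positive integers on $T\cup Q$, for each $Q$ attached to a test $T$;*

*(E2) one on $\{q\}$ and two on $\{v,q\}$, for $q\in P$ and $v\in N_q$;*

*(E3) one on each of $\{u,h\}$, $\{u,h'\}$, $\{u,h,h'\}$, $\{u,v,h\}$ and $\{u,v,h'\}$, for distinct $u,v\notin\{h,h'\}$.*

*Proof:* On $I$, use $X^0$ and the blocks of Lemma 5.1, which overlap only within $J$. Give all the remaining entries a common large positive value. These include $a_{lq}$ for $q\in Q$ and $l\notin T\cup Q$, so the eigenvalues (E1) are regular in this matrix.

We now border twice, first with $P_1\cup P_2$ and then with $\{h,h'\}$. At each stage, number the old indices $1,\dots,n'$. For an old index $v$ and distinct new indices $q,q'$, set

$$a_{vq}=1,\quad a_{qq}=G,\quad a_{qq'}=GH,\quad a_{qv}=\begin{cases}-GH\theta_{qv},&v\in N_q,\\ GH^2\theta_{qv},&v\notin N_q.\end{cases}\tag{7}$$

Here $\theta_{qv}=1$, except that $\theta_{h'v}=v+1$. At each stage, we first take $H$ large and then $G$ large.

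Every old support contains an index outside $N_q$. For large $H$, the new rows are therefore positive on the old eigenvectors, and the old eigenvalues stay regular. The new columns are positive, so $G$ is regular on $\{q\}$.

For $v\in N_q$, the eigenvalues on $\{v,q\}$ solve

$$(\lambda-a_{vv})(\lambda-G)+GH\theta_{qv}=0.$$

As $G\to\infty$, one root tends to $a_{vv}+H\theta_{qv}$ and the other is $G+O(1)$. With $x_q=1$, both have $x_v=1/(\lambda-a_{vv})\in(0,2/H)$. Another old row $u$ gives $1+a_{uv}x_v>0$. Another new row gives at least $G(H-2(n'+1))>0$. This proves (E2).

For a support $S$ in (E3), the matrix $A_S/G$ tends to a block triangular matrix. Its only nonzero diagonal block is $(1)$ or $\left(\begin{smallmatrix}1&H\\H&1\end{smallmatrix}\right)$. Take the simple eigenvalue $\lambda$ corresponding to the Perron root of this block. The new components of its eigenvector tend to positive limits. The old components are a positive multiple of $(\lambda-A_{S\setminus\{h,h'\}})^{-1}e$, so they are positive and of order $1/G$. Regularity follows from (7). When $S$ contains only one of $h,h'$, its row also gives

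$$\lambda=G+O(1).\tag{8}$$

The threshold for $H$ depends polynomially on the old entries and on ratios of old eigenvector components, which are moderate. The threshold for $G$ involves only $H$, the old entries and eigenvalue problems of order at most three. As there are only two stages, all numbers have polynomial bit size. □

### 5.2 Choosing the Parameters

Call an off-diagonal entry *movable* if it lies outside the principal block on $J\cup\{h,h'\}$ and outside column $h$. The movable entries are

$$a_{hu},\ a_{h'u},\ a_{uh'}\quad(u\notin J),\qquad a_{uv},\ a_{vu}\quad(\{u,v\}\not\subseteq J),\tag{9}$$

where $u,v\notin\{h,h'\}$. Their number is $\nu=(n-|J|-2)(n+|J|)=(n-1)^2-k$.

**Lemma 5.3** *For a suitable $G$ of polynomial bit size, one can select in polynomial time $\nu$ of the eigenvalues of Lemma 5.2, so that their Jacobian with respect to the movable entries has an inverse of norm at most $2^{\rm poly}$ at $A^0$. The selection consists of all but one eigenvalue of each family (E1), the smaller eigenvalue of each pair in (E2), and some eigenvalues of (E3).*

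*Proof:* The gradient of a simple eigenvalue $\lambda$ of $A_S$ is a nonzero multiple of the gradient of $\det(\lambda-A_S)$ at fixed $\lambda$.

Match the first group in (9) with the supports $\{u,h\},\{u,h'\},\{u,h,h'\}$, and the second with $\{u,v,h\},\{u,v,h'\}$. The corresponding eigenvalues (E3) have a square, block triangular Jacobian $\mathcal J$. We check its diagonal blocks.

Consider a variation $\delta$ annihilated by a block of order three. The support $\{u,h\}$ gives $\delta a_{hu}=0$. The support $\{u,h'\}$ gives $(\delta a_{uh'},\delta a_{h'u})=\eta\,(1,-a_{h'u})$ for some $\eta$. On $\{u,h,h'\}$, only the cycles of length three then vary, and we get $\eta GH(a_{hu}-a_{h'u})=0$. Since $a_{h'u}=(u+1)a_{hu}\ne a_{hu}$, it follows that $\eta=0$.

By (8), the rows of a block of order two are nonzero multiples of

$$(a_{hu},a_{hv})+O(1),\qquad\big((u+1)a_{hu},(v+1)a_{hv}\big)+O(1).$$

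Their determinant is $(v-u)a_{hu}a_{hv}+O(G)$. The first term has order $G^2$, so the determinant is nonzero for $G\ge2^{\rm poly}$.

The block determinants are nonzero algebraic numbers of bounded degree and polynomial logarithmic height. Hence they are moderate, and so is the least singular value $\mu$ of $\mathcal J$.

Next, consider a family (E1), with right and left eigenvectors satisfying $\langle y^j,x^i\rangle=\delta_{ij}$ for $i,j\le s$. Suppose that $\sum_jc_j\nabla\lambda_j=0$ on the movable entries, with $c_s=0$. For $q\in Q$, the entries of column $q$ give $\sum_jc_jx^j_qy^j=c\,e^q$ for some scalar $c$. Multiplying by $x^i$ gives $c_ix^i_q=c\,x^i_q$. Thus all $c_i$ equal $c_s=0$, and the $s-1$ rational gradients are independent.

The smaller eigenvalue of a pair $\{v,q\}$ has a nonzero derivative with respect to $a_{qv}$. Different families and pairs involve disjoint sets of movable entries. The required gradients from (E1) and (E2) therefore span a parallelepiped of moderate volume.

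For any proper subspace of $\mathbb R^\nu$, some row of $\mathcal J$ is at distance at least $\mu/\sqrt\nu$ from it. Using approximations with polynomially many bits, repeatedly add a row at distance at least half this bound from the current span. The final Jacobian has a moderate determinant and entries bounded by $2^{\rm poly}$, which proves the lemma. □

Let $\xi\in\mathbb R^d$, where

$$d=n+\nu=n^2-n+1-k,\tag{10}$$

consist of a vector $t\in\mathbb R^n$ and one coordinate for each selected eigenvalue. Write $t(S)=\sum_{i\in S}t_i$. The list $\Lambda(\xi)$ consists of:

- the coordinates of the selected eigenvalues, and the numbers $t_q$ for $q\in P$;
- for each pair $\{v,q\}$ in (E2), a second number chosen so that the pair has sum $t_v+t_q$;
- for each family in (E1), a last number chosen so that the family has sum $t(T)+t(Q)$.

These are distinct integer linear forms in $\xi$, and they determine $\xi$. Their number is at most $n^2+(M+3)n\le n^2+n^{1+\epsilon}$.

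**Theorem 5.1** *One can compute in polynomial time a rational $\xi^0$ and a number $\delta=2^{-\rm poly}$ with the following property. If $y\in V(\mathcal F)$ and $\|\xi-\xi^0\|_\infty\le\delta$, then there is $A\in\operatorname{Sol}(n,\Lambda(\xi))$ with diagonal $t$ and $\|A-A^0\|\le1$, for which $A_J$ is the matrix given by Theorem 3.1(ii).*

*Proof:* For each eigenvalue of Lemma 5.2, the number $\chi_S'(\lambda)$, the components of the normalized eigenvector and the exterior slacks are moderate. Hence the eigenvalues and eigenvectors are holomorphic and bounded by $2^{\rm poly}$ on a complex ball of radius $2^{-\rm poly}$ about $A^0$. After shrinking the ball to another such radius, they stay regular at its real points, and each family (E1) stays distinct and nonzero.

Let $\xi^*$ consist of the diagonal and the selected eigenvalues of $A^0$. Cauchy's estimates, Lemma 5.3 and the contraction proof of the implicit function theorem give $\delta_0=2^{-\rm poly}$ with the following property. Suppose that $\xi$ is within $\delta_0$ of $\xi^*$, and that $X$ has diagonal $t_J$ and is within $\delta_0$ of $X^0$. Then the movable entries can be chosen so that $A$ lies in the real ball, has diagonal $t$ and $A_J=X$, and has its selected eigenvalues equal to the coordinates of $\xi$.

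Take $\xi^0$ within $\delta$ of $\xi^*$, with $\delta=2^{-\rm poly}$ so small that this applies to the matrices of Theorem 3.1(ii). Each pair then has the required sum, which is its trace. Also, $\operatorname{rank}A_{T\cup Q}\le\rho+2r$. So the family (E1) contains all the nonzero eigenvalues of $A_{T\cup Q}$, and its sum is $t(T)+t(Q)$. □

## 6 Analysis of the Instance

### 6.1 Generic Parameters

Call $\xi$ *good* if the $t_i$ are distinct and nonzero, and every $A\in\operatorname{Sol}(n,\Lambda(\xi))$, after a permutation of its indices, has diagonal $t$ and passes the test $T_{25}$ of every chain.

**Theorem 6.1** *If the coordinates of $\xi\in\mathbb R^d$ are algebraically independent over $\mathbb Q$, then $\xi$ is good.*

*Proof:* Let $A\in\operatorname{Sol}(n,\Lambda(\xi))$. All members of $\Lambda(\xi)$ are principal eigenvalues of $A$.

*Step 1. The deficiency.* Replace $A$ by $DAD^{-1}$, where $D$ is a positive diagonal matrix whose diagonal entries are algebraically independent over $\mathbb Q(A)$. This preserves the diagonal, the principal eigenvalues and the ranks of principal submatrices.

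Suppose that the undirected graph of nonzero off-diagonal entries has $c$ components. A spanning forest gives $n-c$ entries of the new matrix that are algebraically independent over the old field $\mathbb Q(A)$, and hence over $\mathbb Q(\xi)$. Since $\xi$ is algebraic over the new entries, (10) shows that the deficiency is at most $k+c-1$.

On the other hand, at least $n(c-1)$ entries vanish. Thus $(n-1)(c-1)\le k$. Since $n-1>k$, we get $c=1$, and the deficiency is at most $k$.

*Step 2. The diagonal.* Fix $v\in I$. For $M$ indices $q$ having $v$ as a partner, the two numbers $\lambda,\lambda'$ of the pair $\{v,q\}$ give independent relations

$$\lambda+\lambda'-t_q=t_v.$$

Apply Theorems 4.1 and 4.2 to obtain one such relation and a set $U$. The element $t_q$ is the only one with a negative sign, so its polynomial $\varphi$ has degree one. By (5), $t_q=a_{ii}$ for some $i\notin U$.

If $\lambda$ and $\lambda'$ had different supports, they would also be generic diagonal entries, contradicting the relation. So they are the two roots of one $\varphi_S$. By (6) and the relation, $S\setminus U=\{i\}$. By (5), $A_{S\cap U}$ has a minimal polynomial of degree one, and is therefore a nonempty scalar matrix $c$. Hence $\lambda+\lambda'=a_{ii}+c$, and $t_v=c$ is a diagonal entry of $A$.

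In particular, each $t_v$ with $v\in I$ is a principal eigenvalue. For $q\in P$, the same argument now applies to the relations $\lambda+\lambda'-t_v=t_q$ for $M$ partners $v$. So all the $n$ distinct numbers $t_i$ are diagonal entries. After a permutation, $a_{ii}=t_i$ for all $i$.

*Step 3. A single test.* Let $T$ be a test with rank $\rho$. We show that there are a set $T'$ and a scalar $c$ such that

$$m':=|T'|-r-\rho\ge1,\qquad\operatorname{rank}(A_{T'}-c)=\rho,\qquad t(T')-t(T)=m'c.\tag{11}$$

For $Q$ attached to $T$, let $\Lambda_Q$ be the corresponding family in $\Lambda(\xi)$. Assign the support $\{q\}$ to $t_q$. The relations

$$\sum_{\lambda\in\Lambda_Q}\lambda-\sum_{q\in Q}t_q=t(T)$$

are independent and have at most $3r+3$ elements. Let $Q$, $U$ and $F$ be given by Theorem 4.1. The numbers $t_q$, $q\in Q$, are transcendental over $F$, so $Q\cap U=\emptyset$.

By Theorem 4.2, $\Lambda_Q$ is a disjoint union of complete root sets of polynomials $\varphi_S$. By (6) and the independence of the generic diagonal entries, the sets $S\setminus U$ partition $Q$. If there were two or more of them, (6) would make a proper subset of the relation algebraically dependent over $F$. There is thus a single support $S=T'\cup Q$, with $T'\subseteq U$ and $\deg\varphi_S=2r+\rho$.

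If $\psi_S=1$, then $|T'|=r+\rho$ and $t(T')=t(T)$. The latter forces $T'=T$, contradicting $|T|>r+\rho$. Hence $m'=\deg\psi_S\ge1$, and $f_{r+1}\neq1$ in (5).

Since $\sum_{i\le r}\deg f_i=r+\rho<2r$, we have $f_r=z-c$ for some $c$. Therefore $\psi_S=(z-c)^{m'}$, and exactly $r+m'$ invariant factors are divisible by $z-c$. This gives the rank in (11). Comparing traces gives the last equation.

*Step 4. A chain.* Take the tests $T_1,\dots,T_{25}$ of a chain, with data $T'_j,c_j,m'_j$ as in (11). We claim that two of the $c_j$ coincide.

Suppose not. On $T'_i\cap T'_j$, the nonzero scalar matrix $c_i-c_j$ is a difference of two matrices of rank at most three. Hence $|T'_i\cap T'_j|\le6$. Remove from each $T'_j$ the at most 144 indices that belong to another of these sets. We obtain 25 disjoint principal submatrices, each having an eigenvalue of geometric multiplicity at least $r-143\ge0.9r$.

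Matrices of nullity at least $g$ have codimension $g^2$. Those with some eigenvalue of geometric multiplicity at least $g$ thus lie in a variety over $\mathbb Q$ of codimension at least $g^2-1$. So the deficiency of $A$ is at least

$$25(0.81r^2-1)>16r^2\ge k,$$

a contradiction.

Let $c_i=c_j=c$ with $i\ne j$. Let $v^i\in\{0,\pm1\}^n$ be the indicator vector of $T'_i$ minus that of $T_i$, and define $v^j$ likewise. By (11) and the independence of the components of $t$, we have $m'_jv^i=m'_iv^j$.

If $c\ne0$, both vectors are nonzero, so $m'_i=m'_j$ and $v^i=v^j$. This gives $|T'_i|=|T'_j|$ and then $|T_i|=|T_j|$, which is false. Hence $c=0$, $T'_i=T_i$, and $A$ passes $T_i$.

The same argument shows that $A$ passes one of $T_{26},\dots,T_{50}$. Rank is nondecreasing along the chain, so $A$ passes $T_{25}$. □

### 6.2 Integer Parameters

We use two standard results.

- *Quantifier elimination* [15, Theorem 14.16]. Consider an existential formula with $N$ variables in all and $s$ integer polynomials of degree at most $D\ge2$ and coefficient bit size at most $\tau$. It is equivalent to a quantifier-free formula with $(sD)^{O(N^2)}$ integer polynomials of degree $D^{O(N)}$ and coefficient bit size $\tau D^{O(N^2)}$.
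- *The Schwartz–Zippel lemma* [12]. A nonzero polynomial of degree at most $\Delta$ vanishes at a uniformly random point of a finite grid $\Omega^d$ with probability at most $\Delta/|\Omega|$.

*Proof of Theorem 2.1:* Let $\mathcal B$ be the set of $\zeta\in\mathbb R^d$ for which $\xi^0+\zeta$ is not good. It is defined by an existential formula whose quantified variables are $A$ and its complementary eigenvectors. The permutations only contribute a finite conjunction. The formula involves the ECP conditions, linear polynomials in $t$ and the diagonal, and the minors of $A$. It thus has polynomially many variables and $2^{\rm poly}$ polynomials of polynomial degree and coefficient bit size.

Points with algebraically independent coordinates are dense, so $\mathcal B$ has empty interior by Theorem 6.1. Eliminate the quantifiers, and let $\Phi$ be the product of the nonzero polynomials obtained. Membership in $\mathcal B$ is locally constant where $\Phi\ne0$. Hence $\Phi$ vanishes on $\mathcal B$.

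Without computing $\Phi$, we can choose a power of two $\Delta=2^{\rm poly}$ such that $\deg\Phi<\Delta$, the coefficients of $\Phi$ have modulus below $2^{\Delta-1}$, and $2^{-\Delta}\le\delta$.

The randomized algorithm chooses each $\zeta_i$ uniformly among $2^L\Delta$ equally spaced rational points of $(0,\delta]$. Then $\xi=\xi^0+\zeta$ is good with probability at least $1-2^{-L}$.

The deterministic algorithm takes $\zeta_i=2^{-\Delta^i}$. The polynomial $\Phi(z,z^\Delta,\dots,z^{\Delta^{d-1}})$ has the same nonzero coefficients as $\Phi$. At $z=2^{-\Delta}$, its lowest term dominates the sum of the others. So $\Phi(\zeta)\neq0$, and $\xi$ is good.

Theorem 5.1 gives (i). For good $\xi$, the permutation that gives a solution $A$ the diagonal $t$ is unique. Apply it, and define $\pi(A)=\pi(A_J)$ by Theorem 3.1(i). Theorem 5.1 shows that this map is onto $V(\mathcal F)$.

Finally, replace each $\lambda$ by $a\lambda+b$, with positive integers $a,b$ that make all the data positive integers. The bijection $A\mapsto aA+b$ between the solution sets preserves $\mathbb Q(A)$. In the randomized case, the integers have polynomial bit size. In the deterministic case, repeated squaring gives straight-line programs of polynomial length. □

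*Proof of Theorem 2.2:* If $n\ge p$, a diagonal matrix solves the IECP. Otherwise, the ECP conditions form an existential formula of polynomial size, with one further variable for each step of a straight-line program. This proves membership. Hardness follows from Theorem 2.1 and [14, Lemma 3.9]. □

**Remark 6.1** The reduction knows the support of every eigenvalue in the solution of Theorem 5.1. Theorem 2.2 therefore remains true when the supports are prescribed as in [5, Section 4.3(iv)].

### 6.3 Consequences for Numerical Methods

By Theorem 2.2, no polynomial-time algorithm, deterministic or randomized, decides the IECP with binary data unless $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{BPP}$. The next two statements need no complexity assumption.

**Corollary 6.1** *For all sufficiently large $m$, there are instances with integer data and bit size polynomial in $m$ of each of the following kinds.*

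*(i) The instance is solvable, and for every solution $A$ the field $\mathbb Q(A)$ contains an algebraic number of degree $2^m$.*

*(ii) The instance is unsolvable, but some real matrix with entries bounded by $2^{{\rm poly}(m)}$ has a complementary eigenvalue within $2^{-2^{m-1}}$ of every prescribed number.*

*Proof:* In both cases we use a good outcome of the randomized algorithm.

(i) Take the system $u_1^2=2$, $u_{i+1}^2=u_i$ for $i<m$, where $u_i=2my_i$. It has a real zero in the unit ball, and $u_m$ has degree $2^m$ at every zero. Apply Theorem 2.1(ii).

(ii) Take the system $4y_1=1$, $y_{i+1}=y_i^2$ for $i<m$, and $y_m=0$. It has no zero, so the instance is unsolvable. Without the last equation, it has a zero in the unit ball with $y_m=2^{-2^m}$. The associated vector $x$ satisfies all of $\mathcal E$ except one addition equation, which fails by at most $2^{-2^m}$.

Build $X$ from $x$ by (3). It passes every test outside the chain (e) of that equation. For a test $T$ in this chain, changing one off-diagonal entry by at most $2^{-2^m}$ gives $X_T$ the rank $\rho$.

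The proof of Theorem 5.1 then yields a matrix $A$ realizing all the prescribed numbers, except possibly the last member of each family attached to this chain. After the change of one entry, such a family would have the prescribed sum. Its eigenvalues have Lipschitz constants at most $2^{{\rm poly}(m)}$. The error is therefore at most $2^{{\rm poly}(m)-2^m}$, also after scaling the data to integers. □

For the instances in (ii), the program $\mathrm{NLP}_1$ of [5] has a feasible point with objective value at most $p\,2^{-2^m}$ and matrix entries bounded by $2^{{\rm poly}(m)}$. A residual below a tolerance of the form $2^{-{\rm poly}(m)}$ thus does not certify that the IECP is solvable.

## 7 Conclusions

We have shown that an order and a list of complementary eigenvalues can encode the solvability of an arbitrary real polynomial system, with no constraint on the matrix. The IECP is $\exists\mathbb R$-complete, under randomized reductions for binary data and under deterministic reductions for straight-line programs. This supports its treatment as a global optimization problem in [5]. The result concerns the worst case, and it is compatible with the good behavior of local methods reported there for random data.

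It remains open whether the reduction for binary data can be made deterministic. Our construction also uses negative entries and asymmetry, so the complexity of the IECP over non-negative or symmetric matrices is not settled here.
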